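# Worst-case bounds for cone adaptation cuts in concave minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2001 Porembski obtained a finite pure cutting plane algorithm for $\varepsilon$-optimal concave minimization by pulling the apex of Tuy's cone away from the polytope. We bound its number of cuts in fixed dimension $n\ge3$, keeping the Lipschitz constant of the objective and the diameter of the relevant level set bounded. Every version of that algorithm stops after $O(\varepsilon^{-n})$ cuts, whereas the original proof yields $O(\varepsilon^{-2n})$. For the basic version, whose cuts are parallel to the concavity cuts, the order $\varepsilon^{-n}$ is attained by a run in which the search returns exact global minimizers. On a second family of problems every run needs $\Omega(\varepsilon^{-(n-2)})$ cuts, whichever local optima and pulling directions are chosen and however often Porembski's cut improvement steps are applied. This family also shows that his depth guarantee of order $\varepsilon^2$ is sharp. In both families the polytope and the objective depend on $\varepsilon$.

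**Key words:** Concave minimization, cutting plane, concavity cut, cone adaptation, worst-case complexity, lower bound.

## 1. Introduction

We study how many cutting planes are needed to minimize a concave function over a polytope $P\subset\mathbb R^n$ to within a tolerance $\varepsilon>0$. A pure cutting plane algorithm for this problem finds a locally optimal vertex, cuts it off without losing any substantially better point, and repeats this until nothing is left of $P$.

The classical cut for this purpose is the concavity cut of Tuy (1964). Concavity cuts can become very shallow (Zwart, 1971), and finite convergence was traditionally secured by enumerative devices such as facial cuts (Majthay and Whinston, 1974; cf. Horst and Tuy, 1996). Deeper cuts are still being developed, for instance for quadratic objectives by Qu, Zeng and Lou (2023).

Porembski (2001) showed that the enumerative devices can be dispensed with. His procedure, *cone adaptation*, moves the apex of Tuy's cone back to the boundary of a level set and derives the cut from the smallest cone at the new apex that contains the polytope. The resulting cuts have depth at least of order $\varepsilon^2$, so the algorithm is finite. He also proposed tilting the cut by a linear program and deepening it by further moves of the apex. A sequel (Porembski, 2002) deals with the case $\varepsilon=0$, which we do not consider.

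The depth guarantee and a packing argument give a bound of $O(\varepsilon^{-2n})$ cuts. We know of no better published bound for this algorithm, and of no lower bound. There are two natural standards of comparison. A search over a grid, which uses only Lipschitz continuity, needs $O(\varepsilon^{-n})$ function values. With concavity, $O(\varepsilon^{-(n-1)/2})$ values suffice, because a convex body of bounded diameter contains that many points whose convex hull approximates it to within $\varepsilon$ (Bronshtein and Ivanov, 1975; cf. Dudley, 1974). A similar halving of the exponent holds for gradient cuts in smooth d.c. optimization (Pirani, 2026).

Our aim is to locate the algorithm of Porembski (2001) on this scale. For fixed $n\ge3$, and with the normalization of Section 2, we prove the following.

* Every version of the algorithm stops after $O(\varepsilon^{-n})$ cuts (Theorem 3.1).
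* The basic version, without tilting or deepening, has runs with $\Omega(\varepsilon^{-n})$ cuts (Theorem 4.1). Its worst case therefore has exactly the order of a grid search.
* There are problems on which every run of every version makes $\Omega(\varepsilon^{-(n-2)})$ cuts of depth $O(\varepsilon^2)$ (Theorem 5.1). Thus the choice of local optima, the choice of directions, tilting and deepening can together lower the exponent by at most two.

The polytopes in both lower bounds depend on $\varepsilon$ and have $O(\varepsilon^{-(n-2)})$ facets.

The second section describes the algorithm, and the third proves the upper bound. The fourth section constructs a matching run, working backwards from its last cut to its first. The fifth section treats all versions at once. We close with some remarks on the scope of the results.

## 2. Cone Adaptation and the Cutting Plane Algorithm

Consider the problem

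$$\min\{f(x)\mid x\in P\},\tag{2.1}$$

where $P\subset\mathbb R^n$ is a full-dimensional polytope and $f:\mathbb R^n\to\mathbb R$ is concave with bounded level sets $L(\gamma)=\{x\mid f(x)\ge\gamma\}$. Let $f_{\rm opt}$ be the optimal value and $\Delta$ the diameter of $L(f_{\rm opt}-\varepsilon)$. We assume that $f$ is 1-Lipschitz on this set with respect to the Euclidean norm $\|\cdot\|$. This can be arranged by scaling $f$ and $\varepsilon$.

Let $P_k$ be the current polytope, $\widehat f$ the best value found so far, and $L=L(\widehat f-\varepsilon)$. Every point with $f(x)\ge\widehat f$ has distance at least $\varepsilon$ from the boundary of $L$. The *exit point* of a ray that meets $L$ is its last point in $L$. A vertex of $P_k$ is a *star optimum* if no adjacent vertex has a smaller value. A cut $G(x)\ge0$, with $G$ affine, *eliminates* the points where $G<0$. Its *depth* is the distance from its hyperplane to the vertex at which it is derived.

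A cut at a star optimum $x_k$ is derived in three steps.

**Direction.** Choose $c\ne0$ such that $x_k$ minimizes $c^{\mathsf T}x$ over $P_k$. At a nondegenerate vertex, the *concavity cut* is given by the hyperplane through the exit points of the $n$ prolonged edges of $P_k$ at $x_k$. Its normal is the *standard direction*. Allowing any $c$ as above covers degenerate vertices and the alternatives in Remark 3.1 of Porembski (2001).

**Basic cut.** Let $z=x_k-\lambda_0c$, $\lambda_0>0$, lie on the boundary of $L$, and let $C(z)$ be the smallest cone with apex $z$ that contains $P_k$. Each edge of $C(z)$ contains a vertex of $P_k$. As in Porembski (2001), these vertices may be assumed to satisfy $f\ge\widehat f$. Otherwise $\widehat f$ is updated and the construction is repeated. The *basic cut* is $c^{\mathsf T}x\ge\beta$, where $\beta$ is the least value of $c^{\mathsf T}x$ at the exit points of the edges of $C(z)$.

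By convexity, the part of $C(z)$ with $c^{\mathsf T}x\le\beta$ lies in $L$. Hence, if $E(z,v)$ denotes the exit point of the ray from $z$ through $v$,

$$\beta=\min\{c^{\mathsf T}E(z,v)\mid v\in P_k\}.\tag{2.2}$$

**Refinements.** Choose $z'=x_k-\lambda c$, $\lambda\ge\lambda_0$, such that every edge of $C(z')$ meets the hyperplane of the current cut in $L$. Here $C(z')$ is again formed from $P_k$. Replace the current cut by any cut that eliminates $x_k$ and whose hyperplane meets each edge between that intersection point and the exit point, both included.

The linear program (3.15) of Porembski (2001) is a refinement with $\lambda=\lambda_0$, and his Section 5 uses $\lambda>\lambda_0$. Subject to the same condition on the edges, he also admits $\lambda=\infty$, which gives a cylinder, and $\lambda<0$, with the apex on the opposite side of $P_k$ and the edges traversed towards it. We admit these cases too. The following consequences of convexity are all that we need.

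* **(R1)** The section of the cone by the old hyperplane lies in $L$.
* **(R2)** Every point of the cone that is eliminated by the old cut is eliminated by the new one.
* **(R3)** If $\lambda_0\le\lambda<\infty$, the new cut eliminates no point that lies on a ray of the cone at or beyond its exit point. The same holds for the basic cut and $C(z)$.

A basic cut followed by finitely many refinements, possibly none, is called an *adapted cut*.

ALGORITHM A

> **Set** $\widehat f:=\infty$, $P_0:=P$, $k:=0$;
> **While** $P_k\neq\emptyset$ **do**
> &emsp;find a star optimum $x_k$ of $P_k$ and set $\widehat f:=\min\{\widehat f,f(x_k)\}$;
> &emsp;derive an adapted cut $G_k(x)\ge0$ at $x_k$;
> &emsp;set $P_{k+1}:=\{x\in P_k\mid G_k(x)\ge0\}$ and $k:=k+1$.

The *basic version* of Algorithm A uses the standard direction and no refinements. It is the algorithm whose finiteness Porembski (2001) deduces from his inequality (3.12).

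## 3. An Upper Bound

An adapted cut can be shallow only if it removes a long segment from the polytope. To exploit this we measure progress by the volume of a parallel body of $P_k$. The passage to a parallel body is borrowed from the approximation of convex bodies (cf. Dudley, 1974; Bronshtein and Ivanov, 1975).

THEOREM 3.1 *Let $n\ge2$. Under the assumptions of Section 2, every run of Algorithm A makes at most $4n(2\Delta/\varepsilon)^n$ cuts.*

*Proof.* Consider iteration $k$ and normalize $\|c\|=1$. Let $E$ be the exit point of an edge of $C(z)$ with $c^{\mathsf T}E=\beta$. Let $v$ be a vertex of $P_k$ on this edge and put $r=\|v-x_k\|$. We have $\lambda_0\ge\varepsilon$ and $\|E-v\|\ge\varepsilon$. Since $L$ contains the ball of radius $\varepsilon$ about $v$, we also have $\varepsilon+r\le\Delta$. Therefore

$$\beta-c^{\mathsf T}x_k\ \ge\ \beta-c^{\mathsf T}v=\|E-v\|\,\frac{c^{\mathsf T}(v-z)}{\|v-z\|}\ \ge\ \frac{\varepsilon\lambda_0}{\lambda_0+r}\ \ge\ \frac{\varepsilon^2}{\varepsilon+r}=:h\ \ge\ \frac{\varepsilon^2}{\Delta}.\tag{3.3}$$

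The outer inequality is Porembski's depth guarantee. We use the additional fact that $c^{\mathsf T}x\le\beta-h$ on the whole segment $S=[x_k,v]$.

Let $B$ be the unit ball and $V_n$ its volume. Put $a=\sqrt{\Delta h}$, so that $a\ge\varepsilon\ge h$. Let $Z$ be the right circular cone with tip $-\Delta c$ whose base has center $-(\Delta-h)c$ and radius $a$. Since $(\Delta-h)^2+a^2\le\Delta^2$, we have $Z\subset\Delta B$ and hence $S+Z\subset P_k+\Delta B$.

On $S+Z$ we have $c^{\mathsf T}x\le\beta-\Delta$. On $P_{k+1}+\Delta B$ we have $c^{\mathsf T}x\ge\beta-\Delta$, by (R2). So the volume of $P_k+\Delta B$ falls by at least $\operatorname{vol}(S+Z)$.

The diameter of $Z$ is $2a$, so every orthogonal projection of $Z$ onto a hyperplane has $(n-1)$-dimensional volume at least $\operatorname{vol}(Z)/2a$. It follows that

$$\operatorname{vol}(S+Z)\ \ge\ \Big(1+\frac r{2a}\Big)\frac{V_{n-1}a^{n-1}h}{n}\ \ge\ \frac{V_{n-1}}{2n}\,\varepsilon^{n-2}h(\varepsilon+r)=\frac{V_{n-1}}{2n}\,\varepsilon^n.$$

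Finally, $P+\Delta B$ lies in a ball of radius $2\Delta$, and $V_n\le2V_{n-1}$. This proves the theorem. □

## 4. A Matching Lower Bound for the Basic Version

In the basic version each cut is determined by the vertex at which it is made, and in a long run most of these vertices are created by earlier cuts. Such a process is hard to steer forwards. We shall see that it is easy to steer backwards.

THEOREM 4.1 *Let $n\ge3$, $0<\varepsilon\le1/(72n^3)$ and $q=\lfloor1/(12n\varepsilon)\rfloor$. There is a problem (2.1) with the following properties.*

*(a) $P$ has at most $2q^{n-2}+2n-1$ facets, $f$ is piecewise linear and 1-Lipschitz, and $\Delta\le20n^{3/2}$.*

*(b) The basic version of Algorithm A makes more than $2q^n$ cuts if the search always returns a vertex that minimizes $f$ globally over $P_k$. In the first $2q^n$ iterations this minimizer is unique and nondegenerate.*

Throughout this section $m=n-2$ and $\delta=2\varepsilon$. Since $q\ge6n^2$, we have

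$$\frac m{q^2}\le\frac1{6n(q+1)}<\delta\le\frac1{6nq}.\tag{4.4}$$

### 4.1. RELAXING FACETS

We first construct a growing sequence of polytopes in $\mathbb R^{n-1}$. Divide $Y=[0,1]^m$ into $q^m$ cubes of side $1/q$, and let $M=2q^m$. Choose points $p_1,\dots,p_M$ with mutual distances at least $1/(3q)$, such that each half of the list has one point in each cube. For example, displace the centers by $\pm1/(4q)$ in the first coordinate. Any small perturbation of this choice will also do.

For $w=(y,r)\in\mathbb R^m\times\mathbb R$ consider the inequalities

$$r\ge\ell_j(y):=p_j^{\mathsf T}y-b_j\quad(j=1,\dots,M),\qquad y\in Y,\qquad r\le m.\tag{4.5}$$

We write them as $u_i^{\mathsf T}w+b_i\ge0$, $i=1,\dots,M+2m+1$, where $u_j=(-p_j,1)$ for $j\le M$. After perturbing the $p_j$ we may assume:

* **(G)** No $u_j$ with $j\le M$ lies in the span of $n-2$ of the other $u_i$.

Indeed, when the other vectors are fixed, each such incidence confines $p_j$ to a proper affine subspace.

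To *relax* inequality $j\le M$ means to increase $b_j$ by

$$h=-\min\{u_j^{\mathsf T}w+b_j\mid u_i^{\mathsf T}w+b_i\ge0\text{ for all }i\ne j\}.\tag{4.6}$$

Afterwards its hyperplane just touches the polytope defined by the other inequalities. Start with $b_j=\|p_j\|^2/2$ and relax the inequalities $1,\dots,M$ cyclically for $q^2$ rounds. This gives vectors $b^0,\dots,b^N$ with $N=2q^n$.

PROPOSITION 4.1 *Every one of these relaxations satisfies $1/(18q^2)\le h\le m/q^2$.*

*Proof.* We use induction on the relaxations. As long as the $b_i$ have only increased, we have $\ell_i(y)\le\|y\|^2/2\le m/2$ on $Y$. The bound $r\le m$ is then irrelevant in (4.6), and

$$h=\max_{y\in Y}\ \min_{i\le M,\ i\ne j}\big(\ell_j(y)-\ell_i(y)\big).\tag{4.7}$$

In the first round, let $h_i\ge0$ be the amount by which $b_i$ has increased so far. Then

$$\ell_j(y)-\ell_i(y)=\tfrac12\|y-p_i\|^2-\tfrac12\|y-p_j\|^2+h_i.$$

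Taking $y=p_j$ gives $h\ge1/(18q^2)$. For the upper bound, given $y$, take $p_i$ in the same cube as $y$ and in the half of the list that does not contain $p_j$. If $p_j$ is in the first half, then $h_i=0$ and we get $h\le m/(2q^2)$. If it is in the second half, then $h_i\le m/(2q^2)$ and we get $h\le m/q^2$.

For later rounds we use a standard property of monotone maps that commute with the addition of constants (cf. Crandall and Tartar, 1980). By (4.7), the new value of $b_j$ is

$$\max_{y\in Y}\ \min_{i\le M,\ i\ne j}\big((p_j-p_i)^{\mathsf T}y+b_i\big).$$

Since the previous relaxation of $j$, every other $b_i$ with $i\le M$ has increased exactly once, by an amount in $[1/(18q^2),m/q^2]$. Hence this expression has also increased by an amount in that interval. □

In particular $0\le b_j\le3m/2$ for $j\le M$ throughout. So every solution of (4.5) has $\|w\|_\infty\le3m/2$, even if one of the first $M$ inequalities is omitted. The point $w^\circ=(\frac12,\dots,\frac12,\frac34m)$ always satisfies all the inequalities with slack at least $\frac14$.

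### 4.2. REVERSING A CUT

Write $x=(s,y,t)\in\mathbb R\times\mathbb R^m\times\mathbb R$, let $\pi(x)=(y,s+t)$, and fix

$$L=\{x\mid 0\le s\le1,\ \|\pi(x)\|_\infty\le10m\}.$$

Until Section 4.3, cuts are derived with respect to this set, without reference to an objective function.

Our polytopes will be slightly perturbed oblique prisms over the polytopes (4.5). A relaxed inequality touches the prism along a line. After a slight tilt it defines a thin facet whose tip can be placed where we wish along that line. The position of the tip determines how far the apex is pulled, and hence the depth of the cut. We choose it so that the cut exactly undoes the relaxation.

DEFINITION 4.1 *A $\theta$-system for $b$ is a system of inequalities*

$$\delta\le s\le1-\delta,\qquad g_i(x):=u_i^{\mathsf T}\pi(x)+a_i(s)\ge0\quad(i=1,\dots,M+2m+1),$$

*where the $a_i$ are affine and $|a_i(s)-b_i|<\theta$ on $[0,1]$.*

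For $b=b^k$ and small $\theta$, such a system is strictly feasible and its solutions satisfy $\|\pi(x)\|_\infty\le2m$.

DEFINITION 4.2 *Let a finite system of linear inequalities define a polytope in the interior of $L$. A regular step selects a vertex at which exactly $n$ of the inequalities are active, and appends the basic cut with the standard direction at that vertex. A regular run is a finite sequence of regular steps whose final system is strictly feasible.*

PROPOSITION 4.2 *If a system has a regular run of length $k$, then so does every system with sufficiently close coefficients.*

*Proof.* The solution set of a bounded, strictly feasible system depends continuously on the coefficients in the Hausdorff metric. A vertex with exactly $n$ active inequalities persists under small perturbations, and it and its edge directions vary continuously. The exit point of a ray through an interior point of $L$ varies continuously with the ray. Hence $c$ and $z$ vary continuously, and by (2.2) so does $\beta$. The appended inequality is therefore a continuous function of the system, and the claim follows by induction on $k$. □

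PROPOSITION 4.3 *For every $k\le N$ and every $\theta>0$ there is a $\theta$-system for $b^k$ that has a regular run of length $k$.*

*Proof.* The case $k=0$ is clear. Let $b^k$ arise from $b^{k-1}$ by relaxing inequality $j$ by the amount $h$. Let $\mathcal S$ be a $\theta$-system for $b^{k-1}$ with a regular run of length $k-1$, where $\theta$ is as small as we please. It suffices to construct an $O(\theta)$-system for $b^k$ with a regular run of length $k$. In this proof the constants in $O(\theta)$ may depend on $n$, $\varepsilon$ and the points $p_i$, but on nothing else.

By Proposition 4.2 we may perturb the slopes $a_i'$ so that

$$\sum_i\nu_ia_i'\ne0\quad\text{for every minimal linear dependence }\sum_i\nu_iu_i=0.\tag{4.8}$$

Let $\Sigma$ be the set of those $s$ for which some $n$ of the equations $u_i^{\mathsf T}w+a_i(s)=0$, $i\ne j$, have a common solution $w$. Any $n$ of the $u_i$ are linearly dependent, so (4.8) implies that $\Sigma$ is finite.

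*Step 1: A family of candidate predecessors.* Put $g=g_j$ and, for $0\le s\le1$,

$$\phi(s)=\min\{u_j^{\mathsf T}w+a_j(s)\mid u_i^{\mathsf T}w+a_i(s)\ge0\text{ for all }i\ne j\}.$$

By linear programming duality, $\phi(s)$ is the maximum of $a_j(s)-\sum_{i\in I}\nu_ia_i(s)$ over the finitely many representations $u_j=\sum_{i\in I}\nu_iu_i$ with $j\notin I$, $\nu_i>0$ and linearly independent $u_i$. By (G), always $|I|=n-1$. Thus $\phi$ is convex and piecewise linear with slopes $O(\theta)$, and $\phi=-h+O(\theta)$ by (4.6).

Fix $\sigma\in[2\delta,\frac12]\setminus\Sigma$ and a representation that is optimal at $s=\sigma$. By complementary slackness, the minimizer $w$ satisfies the inequalities in $I$ with equality. It satisfies all others with $i\neq j$ strictly, because $\sigma\notin\Sigma$. So $I$ remains optimal near $\sigma$, and

$$g(x)=\phi(\sigma)+\phi'(\sigma)(s-\sigma)+\sum_{i\in I}\nu_ig_i(x)\quad\text{for all }x.\tag{4.9}$$

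By (4.8), $\phi'(\sigma)\ne0$. Let $\bar x$ be the point with $s=\sigma$ and $\pi(\bar x)=w$. Define

$$\mu=\begin{cases}-\phi'(\sigma)\,\sigma/(1-\sigma)&\text{if }\phi'(\sigma)<0,\\ -\phi'(\sigma)\,(1-\sigma)/\sigma&\text{if }\phi'(\sigma)>0,\end{cases}\qquad \widetilde g(x)=g(x)-\phi(\sigma)-\mu(s-\sigma).\tag{4.10}$$

Let $\mathcal S_\sigma$ be $\mathcal S$ with $g$ replaced by $\widetilde g$. Since $\mu=O(\theta)$, we have $\widetilde g=g+h+O(\theta)$ for $0\le s\le1$. So $\mathcal S_\sigma$ is an $O(\theta)$-system for $b^k$.

*Step 2: The concavity cut at $\bar x$.* By (4.9),

$$\widetilde g=(\phi'(\sigma)-\mu)(s-\sigma)+\sum_{i\in I}\nu_ig_i,$$

and $\phi'(\sigma)-\mu$ is nonzero with the sign of $\phi'(\sigma)$. Hence $\bar x$ is a vertex of $\mathcal S_\sigma$ with exactly $n$ active inequalities, namely $\widetilde g$ and the $g_i$ with $i\in I$. Its edges are of two kinds.

* On the edge where $\widetilde g>0$, the difference $s-\sigma$ has the sign of $\phi'(\sigma)$, and $g-\phi(\sigma)=\phi'(\sigma)(s-\sigma)$.
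* On the other $n-1$ edges, $s-\sigma$ has the opposite sign, and $g-\phi(\sigma)=\mu(s-\sigma)$.

Along each edge, $\pi(x)$ solves $n-1$ equations with linearly independent vectors $u_i$, and the right-hand sides have slope $O(\theta)$ in $s$. So $\pi(x)$ changes by $O(\theta)$ for $0\le s\le1$, and every prolonged edge leaves $L$ through $s=0$ or $s=1$.

If $\phi'(\sigma)<0$, the values of $g-\phi(\sigma)$ at the two kinds of exit points are $-\phi'(\sigma)\sigma$ and $\mu(1-\sigma)$. If $\phi'(\sigma)>0$, they are $\phi'(\sigma)(1-\sigma)$ and $-\mu\sigma$. In both cases they are equal and positive by (4.10). The standard direction at $\bar x$ is therefore

$$c=\nabla g=(1+a_j',\,-p_j,\,1).$$

*Step 3: The basic cut at $\bar x$.* The point $z=\bar x-\sigma c/(1+a_j')$ has $s=0$ and $\|\pi(z)\|_\infty\le2m+2\le4m$. So it is the new apex, and

$$g(z)=\phi(\sigma)-\kappa\sigma,\qquad\text{where }\ \kappa=\frac{\|c\|^2}{1+a_j'}=2+\|p_j\|^2+O(\theta).$$

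For $s\in[\delta,1-\delta]$, the minimum of $g$ over the solutions of $\mathcal S_\sigma$ with first coordinate $s$ is

$$\psi(s)=\max\{\phi(s),\ \phi(\sigma)+\mu(s-\sigma)\}.$$

Both terms are lower bounds. The larger one is attained because it is negative, while $g$ takes every value in $[\phi(s),0]$ between the minimizer defining $\phi(s)$ and $w^\circ$.

Let $v$ be such a solution. For $0\le\tau\le2$ we have $\|\pi(z+\tau(v-z))\|_\infty\le8m$. Hence $E(z,v)=z+\tau(v-z)$ with $\tau=1/s$ if $s\ge\frac12$, and with $\tau\ge2$ otherwise.

Now $\psi(s)-g(z)=\kappa\sigma+O(\theta)\ge3\delta$, and the slopes of $\psi$ are $O(\theta)$. For small $\theta$, the function $(\psi(s)-g(z))/s$ therefore decreases on $[\frac12,1-\delta]$, and its value at $1-\delta$ is below $2(\psi(s)-g(z))$ for every $s$. By (2.2), the basic cut is $g(x)\ge\Psi(\sigma)$, where

$$\Psi(\sigma)=g(z)+\frac{\psi(1-\delta)-g(z)}{1-\delta}=-h+\frac{\delta\sigma\,(2+\|p_j\|^2)}{1-\delta}+O(\theta).\tag{4.11}$$

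*Step 4: Choosing $\sigma$.* We have $2\le2+\|p_j\|^2\le n$. By Proposition 4.1 and (4.4), the main term on the right of (4.11) is at most

$$-\frac1{18q^2}+4n\delta^2\le-\frac1{18q^2}+\frac1{9nq^2}<0$$

at $\sigma=2\delta$. At $\sigma=\frac12$ it is at least $\delta-m/q^2>0$. So for small $\theta$, the function $\Psi$ is negative near $2\delta$ and positive near $\frac12$.

Outside $\Sigma$ the function $\Psi$ is continuous, and at the points of $\Sigma$ it has one-sided limits. At such a point $\phi'$ can only jump upwards. Since $\mu$ is a decreasing function of $\phi'$ and $\sigma<1-\delta$, the quantities $\psi(1-\delta)$ and $\Psi$ can only jump downwards.

Adding a constant to $a_j$ adds the same constant to $\Psi$, and changes neither $\Sigma$ nor (4.8). By Proposition 4.2 we may therefore assume that none of these finitely many one-sided limits is zero. Then $\Psi$ cannot pass from negative to positive values at a point of $\Sigma$. Hence $\Psi(\sigma)=0$ for some $\sigma\notin\Sigma$.

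For this $\sigma$, the regular step at $\bar x$ appends the inequality $g\ge0$ to $\mathcal S_\sigma$. The result is $\mathcal S$ together with $\widetilde g\ge0$. On the polytope of $\mathcal S$ we have $\widetilde g\ge h-O(\theta)>0$, so the extra inequality is never active again. The regular run of $\mathcal S$ now supplies $k-1$ further steps. □

### 4.3. THE OBJECTIVE FUNCTION

*Proof of Theorem 4.1.* Apply Proposition 4.3 with $k=N$ and small $\theta$. We obtain polytopes $P=P_0\supset\dots\supset P_N\ne\emptyset$, nondegenerate vertices $x_k$ and cuts $G_k\ge0$. The polytope $P$ is defined by $M+2m+3=2q^{n-2}+2n-1$ inequalities.

We have $G_k(x_k)<0$. Since $G_k$ increases strictly along every edge at $x_k$, this vertex is its unique minimizer over $P_k$. Multiply $G_0,G_1,\dots$ in turn by small positive numbers so that $\|\nabla G_k\|\le1$ and, everywhere on $L$,

$$|G_0|<\varepsilon,\qquad|G_k|<|G_{k-1}(x_{k-1})|\quad(k\ge1).$$

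Let $D(x)$ be the least of the signed distances from $x$ to the facet hyperplanes of $L$, counted as positive inside $L$. Put $f^*=G_0(x_0)$ and

$$f=\min\{D+f^*-\varepsilon,\ G_0,\dots,G_{N-1}\}.$$

This function is concave, piecewise linear and 1-Lipschitz, and its level sets are bounded.

On $P$ we have $D\ge\delta=2\varepsilon$, so the first term is positive there. On $P_k$ we have $G_l\ge0$ for $l<k$, and $G_l>G_k(x_k)$ for $l>k$. Hence $x_k$ is the unique minimizer of $f$ over $P_k$. In particular $\widehat f=f^*=f_{\rm opt}$ from the first iteration on.

All the $G_k$ exceed $-\varepsilon$ on $L$, so $L(f^*-\varepsilon)=L$. The algorithm therefore reproduces the regular run, and since $P_N\neq\emptyset$ it makes more than $N$ cuts. Finally, $\Delta\le(20m+1)\sqrt n\le20n^{3/2}$. □

## 5. A Lower Bound for All Versions

Theorem 4.1 concerns one search rule and cuts without refinements. We now show that no use of the freedom in Algorithm A gains more than two powers of $\varepsilon$ in the worst case.

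THEOREM 5.1 *Let $n\ge3$, let $\varepsilon>0$ be sufficiently small in terms of $n$, and let $q=\lfloor1/(40\varepsilon\sqrt{n-2})\rfloor$. There is a problem (2.1) with 1-Lipschitz $f$ and $\Delta\le4$ on which every run of Algorithm A makes more than $q^{n-2}$ cuts. In every run the first $q^{n-2}$ cuts have depth at most $160\varepsilon^2$.*

### 5.1. THE POLYTOPE AND ITS CUTS

Put $m=n-2$, $\delta=4\varepsilon$, $\alpha=5\delta$ and $\eta=\delta^3$. In this section $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ with $n$ fixed. They are uniform in all choices made by the algorithm.

Let $\varphi$ be the piecewise linear interpolant of $\tau\mapsto\tau^2/2$ at the points of $\alpha\mathbb Z\cup(\alpha\mathbb Z+\eta)$, and let $\Phi(y)=\sum_{i=1}^m\varphi(y_i)$. Then $0\le\Phi(y)-\frac12\|y\|^2\le m\alpha^2/8$. With $x=(s,y,t)$ as before, define

$$\begin{aligned}
P&=\{x\mid |s|\le1,\ \Phi(y)+\eta|s|\le t\le1\},\\
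K&=\{x\mid |s|\le1,\ \tfrac12\|y\|^2+\delta\le t\le1\},\\
L&=\{x\mid |s|\le1+\delta,\ \tfrac12\|y\|^2-\delta\le t\le1+\delta\}.
\end{aligned}$$

Then $K\subset P\subset L$, and the diameter of $L$ is at most $\sqrt{13}+o(1)<4$. The gradient of $t-\frac12\|y\|^2$ has norm less than 2 on $L$. Hence $P$ has distance at least $\delta/2=2\varepsilon$ from the boundary of $L$.

Let $J=\{1,\dots,q\}^m$, ordered componentwise. For $j\in J$ we have $\|\alpha j\|\le\frac12$. Define

$$x^j=(0,\alpha j,\tfrac12\|\alpha j\|^2),\qquad F_j=\{x\in P\mid y\in\alpha j+[0,\eta]^m\},$$

$$\chi_j(x)=t-\alpha j^{\mathsf T}y+\tfrac12\|\alpha j\|^2=t-\tfrac12\|y\|^2+\tfrac12\|y-\alpha j\|^2.$$

On $P$ we have $0\le\chi_j<2$, and $\chi_j$ vanishes only at the vertex $x^j$.

When cutting at $x^j$ we use the affine coordinates $(s,\bar y,\bar t)=(s,\,y-\alpha j,\,\chi_j(x))$. In these coordinates $x^j$ is the origin. The lower bounds on $t$ that define $P$, $K$ and $L$ keep their form, with $\bar y,\bar t$ in place of $y,t$.

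PROPOSITION 5.1 *Let $P'$ be a polytope with $K\subset P'\subset P$ that coincides with $P$ in a neighborhood of $F_j$. Every adapted cut at $x^j$ with respect to $P'$ and $L$ has the form $\bar t\ge\ell(s,\bar y)=h+\gamma s+\xi^{\mathsf T}\bar y$, where*

$$h>0,\qquad h+|\gamma|\le10\delta^2,\qquad\|\xi-\xi_0\|\le40\delta^{3/2}\tag{5.12}$$

*for some $\xi_0\in[-\alpha/2,\eta/2]^m$. The cut eliminates all points of $P'$ with $\chi_j\le\delta^3$.*

*Proof.* The slopes of $\varphi$ on the two sides of $0$ are $-(\alpha-\eta)/2$ and $\eta/2$. So after scaling, any admissible direction is

$$c=(-\gamma_0,-p,1),\qquad p=\alpha j+\xi_0,\quad|\gamma_0|\le\eta,\quad\xi_0\in[-\alpha/2,\eta/2]^m.$$

Here $p\ge0$ and $\|p\|\le1$. The point $x^j-\lambda c$ has local coordinates $(\lambda\gamma_0,\ \lambda p,\ -\lambda(1+\alpha j^{\mathsf T}p))$. Let $z(\rho)$ be the point of this ray with $\bar t=-\rho$. It satisfies $|s|\le\eta\rho$ and $\|\bar y\|\le\rho$. The first apex is therefore $z(\rho_0)$ with $\rho_0=(1+o(1))\delta$.

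*Step 1: Two points that survive.* The points $v^\pm$ with local coordinates $(\pm1,0,\eta)$ belong to $F_j\subset P'$. For $\rho_0\le\rho\le9\delta$, the ray from $z(\rho)$ through $v^\pm$ reaches $s=\pm(1+\delta)$ at

$$E^\pm=v^\pm+(1+o(1))\,\delta\,(v^\pm-z(\rho)).$$

At these two points

$$0\le\bar t\le(9+o(1))\delta^2,\qquad\|\bar y\|\le10\delta^2.\tag{5.13}$$

By (R3), a cut derived from $C(z(\rho))$ eliminates neither of them.

*Step 2: The basic cut.* This cut is $\bar t\ge\ell_0(s,\bar y)=h_0+\gamma_0s+\xi_0^{\mathsf T}\bar y$ for some $h_0$. Step 1 shows that it satisfies (5.12).

The estimate (3.3) uses only distances to the boundary of $L$ and the diameter of $L$, so it applies here. As $\|c\|\ge1$, it gives $h_0\ge\varepsilon^2/4=\delta^2/64$. A point of $P'$ with $\bar t\le\delta^3$ has $\|\bar y\|=O(\delta^{3/2})$, so there $\ell_0\ge\delta^2/64-O(\delta^{5/2})>\bar t$. Such a point is eliminated by the basic cut, and by (R2) it remains eliminated.

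*Step 3: A region common to all cones.* Let

$$W=\{|s|\le\tfrac14,\ \|\bar y\|\le\tfrac14\sqrt\delta,\ |\bar t|\le\tfrac1{10}\delta\}.$$

The set $K$ contains $\{|s|\le1,\ \|\bar y\|\le\sqrt{2\delta},\ \bar t=2\delta\}$. Consider the convex hull of this set and $z(\rho_0)$. Its section at any height $|\bar t|\le\delta/10$ is a copy of the set, scaled by at least $0.3-o(1)$ and with center at distance $O(\delta)$ from the origin. So the hull contains $W$. For $\rho\ge\rho_0$ the cone $C(z(\rho))$ contains both $K$ and $z(\rho_0)$, and hence it contains $W$.

*Step 4: Induction on the refinements.* Suppose that the current cut satisfies (5.12) and eliminates all points of $W$ with $\bar t<\ell_0$. We show that the next cut has the same two properties.

First, the next cone cannot contain $z(9\delta)$. If it did, it would contain the segment from $z(9\delta)$ to a point of $K$ with $s=0$, $\|\bar y\|=4\sqrt\delta$ and $\bar t=9\delta$. On this segment $\ell=O(\delta^{3/2})$. So the current hyperplane would meet it at a point with $\bar t=o(\delta)$ and $\frac12\|\bar y\|^2=(2+o(1))\delta$. That point is outside $L$, contrary to (R1).

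This excludes $\lambda=\infty$, $\lambda<0$ and all apexes $z(\rho)$ with $\rho\ge9\delta$. Hence Steps 1 and 3 apply to the next cone. By (R2), the new cut eliminates the points of $W$ with $\bar t<\ell_0$. Note that $\ell_0=O(\delta^{3/2})$ on $W$.

The midpoint of $E^+$ and $E^-$ is not eliminated, whereas the point below it with $\bar t=-\delta/10$ is. So the new cut can be written as $\bar t\ge\ell=h+\gamma s+\xi^{\mathsf T}\bar y$. Moreover, $\ell\ge\ell_0$ for $s=0$ and $\|\bar y\|\le\sqrt\delta/4$. This gives

$$h\ge h_0>0,\qquad\|\xi-\xi_0\|\le4h/\sqrt\delta.$$

Since both $E^+$ and $E^-$ satisfy the cut, (5.13) yields

$$h+|\gamma|\le(9+o(1))\delta^2+10\delta^2\big(\|\xi_0\|+4h/\sqrt\delta\big).$$

For small $\delta$ these inequalities imply (5.12). They compare the new cut directly with the basic cut, so errors do not accumulate over the refinements. □

PROPOSITION 5.2 *A cut satisfying (5.12) holds strictly on $K$ and on every $F_{j'}$ with $j'\in J$, $j'\not\le j$.*

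*Proof.* On $K$ we have

$$\bar t-\ell\ge\delta+\tfrac12\|\bar y\|^2-\xi^{\mathsf T}\bar y-10\delta^2\ge\delta-\tfrac12\|\xi\|^2-10\delta^2=\delta-O(\delta^2)>0.$$

Now let $d=j'-j$. This integer vector has a positive component. On $F_{j'}$ we have $\bar y=\alpha d+O(\eta)$ and $\bar t\ge\frac12\|\bar y\|^2$. Using $\xi_0\in[-\alpha/2,\eta/2]^m$ and $d_i^2-|d_i|\ge|d_i|-1$, we obtain

$$\bar t-\xi_0^{\mathsf T}\bar y\ \ge\ \frac{\alpha^2}2\Big(\sum_{d_i>0}d_i^2+\sum_{d_i<0}(d_i^2-|d_i|)\Big)-O(\eta)\ \ge\ \frac{25}2\delta^2\|d\|_\infty-O(\delta^3).$$

By (5.12), $\ell-\xi_0^{\mathsf T}\bar y\le10\delta^2+O(\delta^{5/2})\|d\|_\infty$, which is smaller. □

### 5.2. CONTROLLING THE STAR OPTIMA

It remains to choose $f$ so that the only star optima are vertices $x^j$ whose predecessors in $J$ have already been cut off.

*Proof of Theorem 5.1.* Write $\mathbf 1=(1,\dots,1)$ and $\mathbf q=(q,\dots,q)$, and let $e_i$ be the $i$th unit vector. Put

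$$\nu_j=\eta^2\Big(1+mq-\sum_ij_i\Big),\qquad f_j=\tfrac14(\chi_j-\nu_j),\qquad f_\infty=\delta^4\chi_{\mathbf q},\qquad f^*=-\tfrac14\nu_{\mathbf 1}.$$

Then $0<\nu_j\le\nu_{\mathbf 1}=O(\delta^5)$. Let $D$ be the signed distance to the boundary of $L$, positive inside. It is concave and 1-Lipschitz. Define

$$f=\min\Big\{D+f^*-\varepsilon,\ f_\infty,\ \min_{j\in J}f_j\Big\}.$$

This function is concave and 1-Lipschitz, and its level sets are bounded.

On $P$ the first term is at least $\varepsilon+f^*>2\delta^4>f_\infty$, so it never attains the minimum there. Since $\chi_{j'}(x^j)\ge\alpha^2/2$ for $j'\ne j$, we have $f(x^j)=-\nu_j/4$. Moreover $f_{\rm opt}=f^*=f(x^{\mathbf 1})$. On $L$ every $\chi_j$ is at least $-\delta=-4\varepsilon$, which gives $L(f^*-\varepsilon)=L$.

We claim that for $k\le q^m$ the first $k$ cuts of any run are derived with respect to $L$ at the vertices $x^j$, $j\in A$, where $A\subset J$ has $k$ elements and is closed downwards. This is trivial for $k=0$.

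Suppose that it holds for some $k<q^m$. Then $\mathbf q\notin A$, and no $j'\notin A$ lies below an element of $A$. Applying Propositions 5.1 and 5.2 to the cuts in turn, we see that all of them hold strictly on $K$ and on every $F_{j'}$ with $j'\notin A$. For $j\in A$ we have $\chi_j>\delta^3$ on $P_k$, and hence $f_j>f_\infty$ there.

Let $x$ be a star optimum of $P_k$. The minimum defining $f(x)$ is attained by an affine function $g$, which is either $f_\infty$ or some $f_j$ with $j\notin A$. Every vertex $v$ adjacent to $x$ satisfies

$$g(v)\ge f(v)\ge f(x)=g(x).$$

So $x$ minimizes $g$ over $P_k$. It follows that $x=x^j$ for some $j\notin A$.

Suppose that $j-e_i\in J\setminus A$ for some $i$. Consider the vertex $v$ of $P$ with $s=0$, $y=\alpha(j-e_i)+\eta e_i$ and $t=\Phi(y)$. It is adjacent to $x^j$ in $P$. It lies in $F_{j-e_i}\subset P_k$, so it is also adjacent to $x^j$ in $P_k$. But

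$$f(v)\le f_{j-e_i}(v)=\tfrac14\big(\tfrac12\eta^2-\nu_j-\eta^2\big)<f(x^j),$$

which contradicts star optimality. Hence $A\cup\{j\}$ is closed downwards.

For $k=0$ this forces $j=\mathbf 1$. So $\widehat f=f^*$ from the first iteration on, and every cut is derived with respect to $L$. This proves the claim.

After these $q^m$ cuts the polytope still contains $K$, so the run has not ended. The hyperplane of the cut at $x^j$ passes through $x^j+(0,0,h)$. Its depth is therefore at most $h\le10\delta^2=160\varepsilon^2$. □

## 6. Concluding Remarks

In fixed dimension $n\ge3$, for 1-Lipschitz objectives and bounded $\Delta$, the basic cone adaptation algorithm needs $\Theta(\varepsilon^{-n})$ cuts in the worst case. For every other version of Algorithm A the worst case lies between the orders $\varepsilon^{-(n-2)}$ and $\varepsilon^{-n}$. For $n\ge4$, none of them reaches the order $\varepsilon^{-(n-1)/2}$ of polytopal approximation. We have not determined the exact exponent for the versions with refinements, and our lower bounds do not cover $n=2$.

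The lower bounds depend on the requirement that cuts be made at star optima of $f$. If one drops it, fixes a direction $c$, and always cuts at a vertex minimizing $c^{\mathsf T}x$, then (3.3) shows that at most $1+\Delta^2/\varepsilon^2$ cuts are made in any dimension. The growth of the exponent with $n$ thus comes from combining cone adaptation with local search. All these statements count cuts only, and do not include the work of enumerating the edges of the cones.
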